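# The Limits of Dual Decomposition for Inference

Claude

*Autonomous unpublished manuscript*

Dual decomposition bounds the value of the most likely (MAP) assignment by splitting a model into subproblems that combinatorial algorithms can solve. Some of these subproblems, such as matchings and supermodular functions, have no small linear programming formulation, so lower bounds for linear programs do not apply to them. We show that they nevertheless give no worst-case advantage. A decomposition of polynomial size into linear programs, matchings, and supermodular functions, over arbitrary auxiliary variables, approximates no better than clusters of constant size. In particular, it cannot beat the trivial factor of 2 for Max-Cut. On a random spin glass with $n$ variables, a decomposition of size $N$ overestimates the MAP value by a factor of at least $\sqrt n/\mathrm{polylog}\,N$, even if it also uses matroids. These results need no complexity assumption. They rest on a new inequality for submodular functions.

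## 1 Introduction

To apply dual decomposition, one must choose the subproblems and then minimize the resulting upper bound. The second task has received much attention, but the first determines how good the bound can be. Sontag et al. (2011) list the subproblems in common use: trees, matchings, supermodular functions, cardinality and order constraints, and functions of small support. They point out that different decompositions can give different bounds. We ask how good the *best* decomposition is.

Consider, for example, a pairwise model on which the edge decomposition is loose. One remedy is to add small clusters of variables (Sontag et al., 2008), which leads to the hierarchy of Sherali and Adams (1990). Another is to introduce auxiliary variables and group them into a few large subproblems with combinatorial structure. The second remedy looks more powerful, because a single call to a matching or supermodular solver enforces exponentially many inequalities.

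When every subproblem is a small linear program (LP), the answer is known: polynomial size is no better than clusters of constant size (Chan et al., 2016). This leaves out the subproblems that distinguish dual decomposition from ordinary linear programming. Matchings require LPs of exponential size (Rothvoss, 2017). So do some matroids (Rothvoss, 2013) and, through their rank functions, some supermodular functions.

We prove that clusters remain optimal when all of the listed subproblems are allowed together. We also prove a polynomial gap on typical spin glasses, and an exponential lower bound on the size of decompositions that are always tight. As in earlier lower bounds for LPs, the structure of a decomposition is fixed for each $n$. Its potentials and multipliers may depend on the model in any way.

Section 2 gives two examples, and section 3 defines decompositions and states the main results. Sections 4 and 5 develop the tools for matchings and for submodular functions. We compare with earlier work in section 6 and consider exact tightness in section 7. The longer proofs are in the appendix.

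## 2 Motivating Examples

A *model* is a function $\theta$ on $\{-1,1\}^n$, and $\mathrm{MAP}(\theta)$ is its maximum. We call it *normalized of order $k$* if it is an average of $[0,1]$-valued terms, each depending on at most $k$ variables. The cluster relaxation $\mathrm{LP}_k(\theta)$ maximizes the expected value of these terms over distributions on all sets of at most $k$ variables, subject to agreement on intersections.

Our first example is constraint satisfaction, where $\theta(x)$ is the fraction of satisfied constraints. For each $\epsilon>0$ there is a $\gamma>0$ such that the following instances exist on $m$ variables, for all large $m$:

- Max-Cut instances with $\mathrm{MAP}\le\frac12+\epsilon$ and $\mathrm{LP}_k\ge1-\epsilon$ for $2\le k\le m^\gamma$ (Charikar et al., 2009).
- Max-3SAT instances with $\mathrm{MAP}\le\frac78+\epsilon$ and $\mathrm{LP}_k=1$ for $3\le k\le\gamma m$ (Grigoriev, 2001; Schoenebeck, 2008).

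The second family is built from parity contradictions. Since a matching solver handles parity constraints of unbounded size, one might hope that a suitable encoding would expose them.

Our second example is the Sherrington–Kirkpatrick spin glass,

$$\theta_A(x)=\sum_{i<j}A_{ij}x_ix_j,$$

with independent uniform signs $A_{ij}$. By Hoeffding's inequality and a union bound, $\mathrm{MAP}(\theta_A)\le n^{3/2}$ with probability tending to one. The largest eigenvalue of $A$ certifies a bound of the same order. We will ask whether dual decomposition can do so as well.

## 3 Decompositions and Their Bounds

A *decomposition* $\mathcal D$ consists of a set $V$ of auxiliary variables, an arbitrary encoding $x\mapsto z(x)\in\{0,1\}^V$, and a collection $F$ of factors on nonempty subsets $f\subseteq V$. Each factor has a class of admissible potentials and a set $Z_f$ of allowed assignments that contains every $z_f(x)$. We write $S_f(x)=\{a\in f:z_a(x)=1\}$.

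A *representation* of $\theta$ is a choice of numbers $\theta_0,\theta_a$ and admissible potentials $\theta_f$ such that

$$\theta(x)=\theta_0+\sum_{a\in V}\theta_az_a(x)+\sum_{f\in F}\theta_f(z_f(x))\qquad\text{for all }x.$$

Its dual objective is

$$L(\delta)=\theta_0+\sum_{a\in V}\max_{z_a}\Big(\theta_a+\sum_{f\ni a}\delta_{fa}\Big)z_a+\sum_{f\in F}\max_{z_f\in Z_f}\Big(\theta_f(z_f)-\sum_{a\in f}\delta_{fa}z_a\Big).\tag{1}$$

Let $\mathcal D(\theta)$ be the infimum of $L(\delta)$ over all representations and multipliers, or $+\infty$ if there is no representation. We consider four kinds of factors.

- **LP factors.** The set $Z_f$ is embedded in a polytope $Q_f$ defined by $N_f$ inequalities, whose coordinates include $z_f$. Every linear function on $Q_f$ is admissible, and the subproblem is solved over $Q_f$.
- **Matching factors.** The set $Z_f$ consists of the perfect matchings of an arbitrary graph with edge set $f$. Potentials are linear.
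- **Supermodular factors.** Here $Z_f=\{0,1\}^f$, and the factor has an arbitrary submodular function $\psi_f$ with $\psi_f(\emptyset)=0$. Potentials are $-\lambda\psi_f$ plus a linear function, with $\lambda\ge0$.
- **Matroid factors.** The set $Z_f$ consists of the bases of an arbitrary matroid with rank function $\psi_f$. Potentials are linear.

The *size* of $\mathcal D$ is $N=n+|V|+\sum_f|f|+\sum_fN_f$, where the last sum is over LP factors. Thus, the last three kinds are charged only for their variables. Nothing is required to be efficiently computable.

LP factors cover tables, spanning trees, graph cuts with arbitrary nonnegative weights, and every subproblem solved by a longest path in a small acyclic graph. The last class includes the usual cardinality, order, and small-support factors. Tree-structured models are LP factors too. Matchings that need not be perfect reduce to perfect matchings in two copies of the graph, with each vertex joined to its twin. The first three kinds therefore contain the whole list of Sontag et al. (2011).

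### 3.1 The Slack of a Subproblem

The *slack* of a subproblem at $x$ is its maximum in Eq. 1 minus its value at $z(x)$. Slacks are nonnegative, and they sum to $L(\delta)-\theta(x)$.

For a vector $w$, write $w(S)=\sum_{a\in S}w(a)$. The *bases* of a submodular function $\psi$ on $f$ are the points of

$$\mathcal B(\psi)=\{w:\ w(S)\le\psi(S)\text{ for all }S,\ w(f)=\psi(f)\}.$$

Classical duality theorems give the following forms for the slacks.

1. For a variable, the slack is a nonnegative multiple of $z_a$ or $1-z_a$. For an LP factor, it is a nonnegative combination of $1$ and the slacks of its $N_f$ inequalities.
2. For a matching factor, it is a nonnegative combination of the $z_a$ and the functions $h_U(x)=|S_f(x)\cap\partial U|-1$. Here $U$ is an odd set of vertices and $\partial U$ is its edge boundary (Edmonds, 1965).
3. For a supermodular factor, it is $\lambda(\psi_f-w)(S_f(x))$ for some $w\in\mathcal B(\psi_f)$, plus a nonnegative combination of the $z_a$ and $1-z_a$. This holds because a submodular $\Psi$ with $\Psi(\emptyset)=0$ has a base $b$ with $\min\Psi=\sum_a\min(b(a),0)$ (Edmonds, 1970).
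4. For a matroid factor, the greedy algorithm shows that it is $\sum_S\lambda_S(\psi_f(S)-|S\cap S_f(x)|)$, with $\lambda_S\ge0$ and at most $|f|$ terms.

We call the first term in item 3 and the whole of item 4 *submodular slacks*. The sum of everything else is the *polyhedral slack* $h_0$.

### 3.2 Main Results

Let $\theta$ be a model on $m$ variables. Each injection $y:[m]\to[n]$ gives a *copy* $\theta_y(x)=\theta(x_{y(1)},\dots,x_{y(m)})$ with the same MAP value. Let

$$R=\sum_{j\le k}\binom mj2^j$$

be the number of partial assignments to at most $k$ of the $m$ variables.

**Theorem 1.** *There is a constant $C$ such that the following holds for every $\epsilon\in(0,1)$ and $n\ge n_0(\epsilon)$. Let $\theta$ be a normalized model of order $k$ on $m$ variables, with $R^{100}\le n$. Let $\mathcal D$ be a decomposition on $n$ variables with LP, matching, and supermodular factors, of size $N\le n^{\epsilon k/C}$. Then some copy satisfies*

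$$\mathcal D(\theta_y)\ge\mathrm{LP}_k(\theta)-\epsilon.$$

Suppose that decompositions of size $n^d$ certify the bound $b$ on all instances of a constraint satisfaction problem with value at most $b'$. By theorem 1, clusters of size $O(d/\epsilon)$, or the arity if that is larger, certify $b+\epsilon$ on the same instances. Conversely, $\mathrm{LP}_k$ is a decomposition of size $n^{O(k)}$. The two approaches therefore have the same worst-case power, up to an arbitrarily small additive error.

**Corollary 2.** *For each $\epsilon>0$ there is a $c>0$ such that, for large $n$, every decomposition with LP, matching, and supermodular factors satisfies the following:*

1. *If $N\le n^{c\log n/\log\log n}$, some Max-Cut instance has $\mathrm{MAP}\le\frac12+\epsilon$ and $\mathcal D\ge1-\epsilon$.*
2. *If $N\le n^{c\log n}$, some Max-3SAT instance has $\mathrm{MAP}\le\frac78+\epsilon$ and $\mathcal D\ge1-\epsilon$.*

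*Proof.* Apply theorem 1 to the instances of section 2, using $\epsilon/2$ in both. For Max-Cut, let $k$ be a small multiple of $\log n/\log\log n$ and $m=\lceil k^{1/\gamma}\rceil$, and use $R\le(2m+1)^k$. For Max-3SAT, let $m$ be a small multiple of $\log n$ and $k=\lfloor\gamma m\rfloor$, and use $R\le3^m$. □

For spin glasses, the failure is much larger and occurs on almost every instance.

**Theorem 3.** *There is a $c>0$ such that, for large $n$, every decomposition of size $N$ with factors of all four kinds satisfies*

$$\mathcal D(\theta_A)\ge\frac{c\,n^2}{\log^{9/2}N}$$

*with probability at least $1-1/N$ over $A$.*

At polynomial size, this is within a polylogarithmic factor of the trivial bound $\binom n2$. Matching the eigenvalue bound up to a constant requires size $\exp(\Omega(n^{1/9}))$. The two theorems are proved in appendices 9.3 and 9.4.

## 4 Matching Factors

The odd-set slacks cannot be generated by few nonnegative functions. We show that they can be once a small fraction of their own mean is added. Expectations over $x$ are always uniform.

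**Lemma 4.** *For each $\mathcal D$ and $\epsilon\in(0,1]$, there is a family $\mathcal Q$ of $N^{O(1/\epsilon)}$ nonnegative functions of $x$, each with maximum $1$, such that $h_0+\epsilon\,\mathbb Eh_0$ is a nonnegative combination of $\mathcal Q$ for every polyhedral slack $h_0$.*

*Proof.* Include the constant $1$, all $z_a$ and $1-z_a$, and the slacks of the LP inequalities. We discard zero functions and rescale at the end. It remains to treat the functions $h_U$ of one matching factor, whose graph has $\nu\le2N$ vertices. Write $M(x)=S_f(x)$.

If $\mathbb Eh_U\ge1/\epsilon$, then $h_U+\epsilon\mathbb Eh_U$ is a sum of edge variables and a nonnegative constant. Otherwise $\Pr[h_U>2/\epsilon]<1/2$. By a union bound, there are assignments $x^1,\dots,x^\nu$ such that every $U$ of this second type has $h_U(x^i)\le2/\epsilon$ for some $i$.

For this $i$, let $T$ be the set of vertices of $U$ that $M(x^i)$ matches outside $U$, and let $T'$ be their partners. Then $|T|$ is odd and at most $1+2/\epsilon$. Delete from $M(x^i)$ the edges that meet $T$, and superimpose $M(x)$. The vertices in $T\cup T'$ have degree one and all others have degree two. Since $|T|$ is odd, some path runs from $T$ to $T'$. Choose one as a function of $i$, $T$, and $x$ only.

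Let $\phi_x(a,b)$ be $1$ if the path uses an edge of $M(x)$ from $a$ to $b$, $-1$ if it uses that edge in reverse, and $0$ otherwise. The path starts in $U$ and ends outside it, and its other edges do not cross $\partial U$. Hence

$$h_U(x)=\sum_{ab\in\partial U,\ a\in U}\big(z_{ab}(x)-\phi_x(a,b)\big).$$

Each summand is a nonnegative function of $x$ specified by $(i,T,a,b)$. There are $N^{O(1/\epsilon)}$ such tuples. □

Contracting around one known matching is the idea behind the compact optimality test of Ventura and Eisenbrand (2003). Here the known matchings are sampled from the encoding.

## 5 Supermodular and Matroid Factors

For submodular slacks we work directly with the Lovász extension (Lovász, 1983). If $w\in\mathcal B(\psi)$, then $g=\psi-w$ is nonnegative and submodular, and it vanishes on $\emptyset$ and $f$. Its extension is

$$\hat g(v)=\int_{-\infty}^{\infty}g(\{a:v(a)>t\})\,dt=\max_{w'\in\mathcal B(\psi)}(w'-w)\cdot v.\tag{2}$$

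It is nonnegative, convex, positively homogeneous, and unchanged by adding a constant vector. It is also submodular under coordinatewise maximum and minimum. Consequently,

$$\hat g(v+v'),\ \hat g(\max(v,v')),\ \hat g(\min(v,v'))\ \le\ \hat g(v)+\hat g(v').\tag{3}$$

### 5.1 Comparing Two Bases

Let $S$ be a random subset of $f$, where $|f|\le N$, and fix $\tau\le1/N$. Define the pseudometric

$$\rho(a,b)=\Pr[S\text{ contains exactly one of }a,b].$$

We call $S$ *smooth* if every nonzero $\rho(a,b)$ is at least $\tau^2$.

Any random set can be smoothed. Choose at most $N$ of its possible values that separate every pair separated by some possible value. With probability $\tau$, using fresh randomness $\omega$, replace $S$ by a uniformly chosen one of these. The result is smooth, even after conditioning on the original source of randomness.

Put $\bar\ell=\lceil2\log_2(1/\tau)\rceil$. A *hierarchy* is a sequence of maps $\pi_0,\dots,\pi_{\bar\ell}:f\to f$ with $\pi_0$ constant. It is *good* if $\rho(a,\pi_\ell a)\le2^{-\ell}$ and $\rho(a,\pi_{\bar\ell}a)=0$ for all $a$ and $\ell$. Let $\mathcal E(\pi)$ be the set of vectors of the form

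$$\text{constant}+\sum_{\ell=1}^{\bar\ell}e_\ell,$$

where $|e_\ell(a)|\le2^{-\ell}$ and $e_\ell(a)$ is determined by $(\pi_{\ell-1}a,\pi_\ell a)$.

**Lemma 5.** *For every smooth $S$ there are a random hierarchy $\pi$, good with probability at least $1-\tau$, and a random vector $W$, with the following property. Given $w,w'\in\mathcal B(\psi)$, put*

$$g=\psi-w,\qquad g'=\psi-w',\qquad u=w'-w,\qquad\sigma=\max\{\mathbb Eg(S),\mathbb Eg'(S)\}.$$

*Then there is a random variable $\Gamma$ such that, for all $e\in\mathcal E(\pi)$,*

$$\hat g(W+e)\le\Gamma,\qquad|u\cdot W|\le\Gamma,\qquad|u\cdot e|\le\Gamma.$$

*Moreover, $\mathbb E\Gamma\le K\sigma$, where $K=O(\log^3(1/\tau))$.*

The proof is in appendix 9.1. It is essential that $K$ is polylogarithmic, since a loss of $|f|$ would make both main theorems vacuous. One consequence is that two bases that are nearly tight on $S$ are close in transportation distance.

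**Corollary 6.** *In the setting of lemma 5, there is a flow $\phi\ge0$ with*

$$u\cdot v=\sum_{a,b}\phi(a,b)\big(v(a)-v(b)\big)\ \text{ for all }v,\qquad\sum_{a,b}\phi(a,b)\rho(a,b)\le6K\sigma.$$

*Proof.* Suppose $e(a)-e(b)\le\rho(a,b)$ for all $a,b$. If $\pi$ is good, telescoping along $\pi_0a,\dots,\pi_{\bar\ell}a$ shows that $e/3\in\mathcal E(\pi)$. Thus $u\cdot e\le3\Gamma$ with probability at least $1/2$, so $u\cdot e\le6K\sigma$. LP duality gives the flow. □

### 5.2 Cluster Marginals from Max-Marginals

A solution of the cluster relaxation need not be a convex combination of assignments, so convexity alone does not control $\hat g$ there. However, it can be reached from assignments by averages, maxima, and minima, and Eq. 3 controls all three.

Let $2s\le k$, and let $v$ be an $\mathbb R^f$-valued function of at most $m$ binary variables. For a partial assignment $\alpha$, let $v_\alpha$ be the average of $v$ over the extensions of $\alpha$. For a linear functional $\Lambda$, let $\Lambda(\alpha)$ be its value on the indicator of $\alpha$.

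**Lemma 7.** *Suppose each coordinate of $v$ depends on at most $s$ variables, and $\Lambda$ is nonnegative on nonnegative functions of at most $2s$ variables. Then, coordinatewise,*

$$\Lambda(v)=\min_{|J|\le s}\ \sum_{\alpha\in\{-1,1\}^J}\Lambda(\alpha)\max_{\alpha'\supseteq\alpha,\ |\alpha'|\le2s}v_{\alpha'}.\tag{4}$$

*Consequently, $\hat g(\Lambda(v))\le R\,\Lambda(1)\sum_{|\alpha|\le2s}\hat g(v_\alpha)$.*

*Proof.* Suppose coordinate $a$ depends only on the set $J_a$, with $|J_a|\le s$. For any $J$, we can write $\Lambda(v(a))=\sum_{\alpha'}\Lambda(\alpha')v_{\alpha'}(a)$, summing over assignments to $J\cup J_a$. The weights are nonnegative, so this is at most the term for $J$ in Eq. 4. Equality holds for $J=J_a$. The last claim follows from Eq. 3, since there are at most $R$ choices of $J$. □

## 6 Relations to Lower Bounds for Linear Programs

The study of slack functions goes back to Yannakakis (1991). Fiorini et al. (2015) proved exponential lower bounds for exact LP formulations. Chan et al. (2016) proved the analogue of theorem 1 for LP factors alone. We use their random copies and their approximation of a fixed nonnegative function by a function of few variables. Their proof takes a union bound over the inequalities of the LP, which is not possible for our other factors.

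Kothari et al. (2017) showed that LPs of size $\exp(n^{\gamma})$, for some $\gamma=\gamma(\epsilon)>0$, have integrality gap at least $2-\epsilon$ for Max-Cut and $8/7-\epsilon$ for Max-3SAT. Lemma 4 extends these stronger size bounds to decompositions with LP and matching factors. Indeed, requiring a normalized linear functional to be nonnegative on $\mathcal Q$ gives an LP of size $N^{O(1/\epsilon)}$. Its value on a nonnegative model is at most $(1+\epsilon)\mathcal D(\theta)$.

Other work has gone beyond small LPs in different directions. Avis and Tiwary (2015) allow exponentially many inequalities for free, but in the original variables and for exact formulations. Kolmogorov (2012) shows that the pairwise LP is the tightest bisubmodular relaxation of a binary pairwise model, without general auxiliary variables. The semidefinite lower bounds of Lee et al. (2015) do not cover our factors either, since matchings also require exponential semidefinite lifts (OpenAI, 2026). We know of no earlier approximation lower bound for matching, supermodular, or matroid factors under an arbitrary encoding.

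## 7 Tightness: Certifying the MAP Value

So far, the supermodular functions could be rescaled and combined for each model, but not designed for it. Call a supermodular factor *adaptive* if every supermodular function on $f$ is admissible. Even this freedom does not yield small tight decompositions. Proofs for this section are in appendix 9.5.

**Theorem 8.** *Let $\mathcal D$ have factors of all four kinds, with the supermodular factors adaptive. If every binary pairwise model has a representation and multipliers with $L(\delta)=\mathrm{MAP}(\theta)$, then $N=\Omega(1.22^n)$.*

For approximation, however, adaptive factors must be excluded. An unrestricted designer can hide the answer in the factor.

**Theorem 9.** *For $\epsilon\in(0,1]$, there is a decomposition of size $O(n^2/\epsilon^4)$ with one adaptive supermodular factor such that $\mathcal D(\theta)\le\mathrm{MAP}(\theta)+\epsilon$ for every model with values in $[0,1]$.*

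The construction adapts that of Balcan and Harvey (2018). It uses the MAP value and gives no algorithm. Its role is to show that theorems 1 and 3 need some restriction on how the supermodular functions depend on the model.

## 8 Discussion

Combinatorial subproblems are valuable when a model already contains a matching or a large attractive component. Our results show that, as a general method of tightening the dual, they cannot improve on the worst-case guarantees of clusters. On spin glasses they fall far short of a single eigenvalue computation.

Two questions remain open. First, we have not proved theorem 1 for general matroid factors. Its proof conditions on many of the variables that determine the set $S$, and for a matroid that set is determined by the copy $y$, which has too few bits. Second, we do not know whether corollary 2 holds up to size $\exp(n^\gamma)$ when supermodular factors are present.

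## Appendix: Technical Details

### 9.1 Derivation of the Comparison Lemma

We first treat a single scale. The induction on random unions below is Razborov's (1992) argument that submodular complexity measures are small. It needs sets that are cheap together with their complements, whereas $g(S^c)$ may be far larger than $g(S)$. Shifting by a sum of indicators and taking parities removes this difficulty.

**Lemma 10.** *Divide sets $S_i\subseteq f$ into $r$ groups, and let $O_j$ consist of the elements lying in an odd number of the sets of group $j$. If $e:f\to[0,1]$ is constant on the cells of the partition generated by $O_1,\dots,O_r$, then*

$$\hat g\Big(\sum_i1_{S_i}+e\Big)\le4(r+1)\sum_ig(S_i).$$

*Proof.* Let $X_j$ be the sum of the indicators in group $j$. Put $X=\sum_jX_j$ and $B=\sum_ig(S_i)$. The function $G(T)=\hat g(X+1_T)$ is nonnegative and submodular, with $G(\emptyset)=G(f)\le B$.

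We have $X_j+1_{O_j}=2\lceil X_j/2\rceil$ and $X_j+1_{O_j^c}=2\lfloor X_j/2\rfloor+1$. By the integral in Eq. 2, the values of $\hat g$ at these two vectors sum to $2\hat g(X_j)$. Therefore

$$G(O_j)+G(O_j^c)\le2\hat g(X-X_j)+2\hat g(X_j)\le2B.$$

Let $b_j$ be the expectation of $G$ on a uniformly random union of the cells generated by $O_1,\dots,O_j$. If $U,U'$ are independent such unions at stage $j-1$, then

$$(U\cap O_j)\cup(U'\cap O_j^c)=(U\cup O_j^c)\cap(U'\cup O_j)$$

is such a union at stage $j$. Bound $G$ on each side by the sum over its two parts, add, and take expectations. This gives

$$2b_j\le\mathbb E\big[G(U\cap O_j)+G(U\cup O_j)+G(U\cap O_j^c)+G(U\cup O_j^c)\big]\le2b_{j-1}+2B.$$

Hence $b_r\le(r+1)B$.

Any union of cells $T$ equals $(U\cap U')\cup(U^c\cap U'^c)$, where $U$ is uniform and $U'=(U\triangle T)^c$. All four sets are uniform, so $G(T)\le4b_r$. Finally, $e$ is a convex combination of indicators of such sets $T$. □

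*Proof of lemma 5.* We partition by random parities, as in Kushilevitz et al. (2000). A *sample* is an independent copy of $S$, replaced by $\emptyset$ with probability $1/2$. At each level $\ell=1,\dots,\bar\ell$, draw $r$ groups of $2^\ell$ samples. Let $\pi_\ell a$ be the first element of the cell of $a$ in the partition generated by their $r$ parity sets.

If $\rho(a,b)\ge2^{-\ell}$, a parity set at level $\ell$ separates $a$ from $b$ with probability

$$\tfrac12\big(1-(1-\rho(a,b))^{2^\ell}\big)>0.3.$$

Choose $r=O(\log(1/\tau))$ with $N^2\bar\ell\,(0.7)^r\le\tau$. With probability at least $1-\tau$, every cell at every level $\ell$ has diameter less than $2^{-\ell}$. By smoothness, $\pi$ is then good.

Let $W_\ell$ be the sum of the indicators of the samples at level $\ell$, and let $B_\ell$ be the sum of their $g$-values. Set $W_0=0$ and $B_0=0$. For $e\in\mathcal E(\pi)$, apply lemma 10 to $2^{\ell-1}e_\ell+\frac12$, using the at most $2r$ groups at levels $\ell-1$ and $\ell$:

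$$\hat g\big(2^{1-\ell}(W_{\ell-1}+W_\ell)+e_\ell\big)\le12r\,2^{1-\ell}(B_{\ell-1}+B_\ell).$$

Define $W=\sum_\ell2^{1-\ell}(W_{\ell-1}+W_\ell)$. We can write $W=\sum_ic_i1_{S_i}$, with deterministic weights $c_i\ge0$ whose sum is at most $3r\bar\ell$. Summing over the levels gives

$$\hat g(W+e)\le12r\sum_ic_i\,g(S_i).$$

Take $\Gamma=12r\sum_ic_i(g+g')(S_i)$, so that $\mathbb E\Gamma\le36r^2\bar\ell\sigma$. Since $u\cdot W=\sum_ic_i(g-g')(S_i)$, we have $|u\cdot W|\le\Gamma$. By Eq. 2, we also have $\pm u\cdot e\le\hat g(W\pm e)-u\cdot W\le\Gamma$. □

### 9.2 Two Fourier Estimates

For a function $q$ on a cube, write $q_T=\mathbb E[q\prod_{i\in T}x_i]$. Hypercontractivity states that $\sum_T(p-1)^{|T|}q_T^2\le\|q\|_p^2$ for $1<p\le2$ (O'Donnell, 2014). If $|q|\le1$ and $\mathbb E|q|\le\mu\le1$, taking $p=1+1/\log(3/\mu)$ gives

$$\sum_{|T|=j}q_T^2\le8\mu^2\log^j(3/\mu).\tag{5}$$

Call a function a *test* if it has degree at most $k$ and the absolute values of its Fourier coefficients sum to at most $R$. The next lemma is a form of Chang's lemma (Chang, 2002), used for the same purpose as in Chan et al. (2016).

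**Lemma 11.** *For $q$ and $\mu$ as above and $\eta>0$, there is a set $H$ of at most $8k\eta^{-2}\log(3/\mu)$ variables such that $q^\flat=\mathbb E[q\mid x_H]$ satisfies $|\mathbb E[t(q-q^\flat)]|\le R\eta\mu$ for every test $t$.*

*Proof.* Among the sets $T$ with $|T|\le k$ and $|q_T|>\eta\mu$, choose a maximal family that is linearly independent over $\mathbb F_2$. A linear change of variables turns their characters into coordinates. By Eq. 5 with $j=1$, the family has at most $8\eta^{-2}\log(3/\mu)$ members. Let $H$ be their union. It contains every such $T$, so all coefficients of $q-q^\flat$ up to degree $k$ have absolute value at most $\eta\mu$. □

### 9.3 Proof That Clusters Are Optimal

If $k>m$, then $\mathrm{LP}_k(\theta)=\mathrm{MAP}(\theta)$ and there is nothing to prove. Otherwise $m,2^k\le R\le n^{1/100}$. Set

$$s=\lfloor k/3\rfloor,\qquad\eta=n^{-1/10},\qquad\kappa=n^{-k/6},\qquad\tau=\exp(-\log^3n).$$

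Then $k$, $\bar\ell$, and $K$ are polylogarithmic in $n$. For large $n$, we have $\tau\le1/N$ and $K\tau\le\kappa$.

Choose $y$ uniformly, and identify it with its image. Every fixed set $H$ of at most $n^{1/4}$ variables satisfies

$$\Pr\big[|y\cap H|>s\big]\le(m|H|/n)^{s+1}\le\kappa.\tag{6}$$

Let $D$ be the function on $\{-1,1\}^m$ whose Fourier coefficients up to degree $k$ are the moments of an optimal solution of $\mathrm{LP}_k(\theta)$, and whose other coefficients vanish. Define

$$\tilde{\mathbb E}_yh=\mathbb E_x[D(x_y)h(x)].$$

The function $D(x_y)$ is a test, so $|D|\le R$. Moreover, $\tilde{\mathbb E}_y1=1$, $\tilde{\mathbb E}_y\theta_y=\mathrm{LP}_k(\theta)$, and $\tilde{\mathbb E}_y$ is nonnegative on nonnegative functions that involve at most $k$ variables of $y$.

**Lemma 12.** *Fix a supermodular factor. For each $y$, let $h_y(x)=\lambda_y(\psi-w_y)(S(x))$ take values in $[0,1]$, where $\lambda_y\ge0$ and $w_y\in\mathcal B(\psi)$. Then*

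$$\mathbb E_y\tilde{\mathbb E}_yh_y\ge-n^{-1/20}\,\mathbb E_y\mathbb E_xh_y-O(RN\kappa).$$

*Proof.* Smooth $S$, and replace $h_y$ by its average over $\omega$. This changes $h_y$ by at most $\tau$ pointwise, which the error term absorbs. Write $p(x)=\mathbb E_\omega1_S$.

*Step 1: Conditioning.* We use a potential argument in the style of correlation rounding (Barak et al., 2011). Let $\hat\psi(v)=\max_{w\in\mathcal B(\psi)}w\cdot v$ and

$$\Phi(I)=\mathbb E\,\hat\psi\big(\mathbb E[p\mid x_I]\big).$$

By Jensen's inequality, $\Phi$ is increasing in $I$ and is at most $\mathbb E\psi(S)$. Its total increase is therefore at most

$$\sigma_0=\mathbb E\psi(S)-\Phi(\emptyset)=\min_{w\in\mathcal B(\psi)}\mathbb E(\psi-w)(S).$$

Starting from $I=\emptyset$, add any $y$ that increases $\Phi$ by more than $\eta\sigma_0$, for as long as one exists. We end with a fixed set $I$ of at most $m/\eta\le n^{1/4}$ variables such that

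$$\Phi(I\cup y)-\Phi(I)\le\eta\sigma_0\qquad\text{for all }y.\tag{7}$$

Fix $x_I=\xi$. Until step 4, expectations over $x$ are conditional on $\xi$. Let $w$ be a base maximizing $w\cdot\mathbb Ep$, and put

$$g=\psi-w,\qquad u=w_y-w,\qquad\sigma_y=\mathbb E(\psi-w_y)(S),\qquad\Delta_y=\mathbb E\,\hat g\big(\mathbb E[p\mid x_{y\setminus I}]\big).$$

The function $g$ does not depend on $y$, and $\mathbb Eg(S)\le\sigma_y$. Averaging $\Delta_y$ over $\xi$ gives the left side of Eq. 7. Thus

$$\mathbb E_\xi\Delta_y\le\eta\,\mathbb E_\xi\sigma_y.\tag{8}$$

Let $\Lambda(q)=\mathbb E[D(x_y)q(x)]$ and $\bar g(x)=\mathbb E_\omega g(S)$. Then

$$\Lambda(h_y)=\lambda_y\big(\Lambda(\bar g)-u\cdot\Lambda(p)\big).\tag{9}$$

*Step 2: Reducing to few variables.* Draw $(\pi,W)$ from lemma 5 for the conditional law of $S$, independently of $y$. Let $\Gamma_y$ be the variable associated with $w$ and $w_y$, so that $\mathbb E\Gamma_y\le K\sigma_y$.

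Suppose $\pi$ is good. For each $a$ and $\ell$, apply lemma 11 to the function of $x$

$$q_{\ell,a}=p(\pi_\ell a)-p(\pi_{\ell-1}a),\qquad\text{with }\mu=\min(1,3\cdot2^{-\ell}).$$

Make the same choice of $H$ whenever $\ell$ and the pair $(\pi_{\ell-1}a,\pi_\ell a)$ are the same. The function $v(a)=\sum_\ell q_{\ell,a}^\flat$ depends on a set $H_a$ of at most $n^{1/5}\,\mathrm{polylog}\,n\le n^{1/4}$ variables. Since $p(a)=p(\pi_0a)+\sum_\ell q_{\ell,a}$, every test $t$ satisfies

$$\mathbb E[t(p-v)]\in\zeta\,\mathcal E(\pi),\qquad\zeta=3R\eta.\tag{10}$$

Also apply lemma 11 to $q=\bar g/\max\bar g$ with $\mu=\max(\mathbb Eq,\tau^3)$, obtaining a set $H_*$ of at most $n^{1/4}$ variables. If $\bar g=0$, take $H_*=\emptyset$.

Call the outcome *favorable* if $\pi$ is good and $y$ meets each of $I$, $H_*$, and the $H_a$ in at most $s$ points. None of these sets depends on $y$. By Eq. 6, the outcome is unfavorable with probability at most $\tau+(N+2)\kappa$. In that case we use $\Lambda(h_y)\ge-R$.

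*Step 3: The favorable case.* Since $|y\cap I|\le s$ and $3s\le k$, the functional $\Lambda$ is nonnegative on nonnegative functions of at most $2s$ variables of $y\setminus I$. Also $\Lambda(1)\le R$.

We start with the first term of Eq. 9. By corollary 6 and smoothness, $u(T)\le6K\sigma_y/\tau^2$ for every possible value $T$ of $S$. Since $\lambda_y\sigma_y\le1$, this gives $\lambda_y\max\bar g\le7K/\tau^2$. For $q=\bar g/\max\bar g$ we have $\Lambda(q^\flat)\ge0$, so lemma 11 yields

$$\lambda_y\Lambda(\bar g)\ge-R\eta\,(\lambda_y\sigma_y+7K\tau).\tag{11}$$

For the second term, let $\alpha$ range over assignments to at most $2s$ variables of $y\setminus I$. The density of the uniform distribution conditioned on $\alpha$ is a test. By Eq. 10 and lemma 5,

$$\hat g(v_\alpha+\zeta W)\le\hat g(p_\alpha)+\zeta\Gamma_y.$$

Jensen's inequality, applied separately to each set of assigned variables, gives $\sum_\alpha\hat g(p_\alpha)\le R\Delta_y$. Each coordinate of $\mathbb E[v\mid x_{y\setminus I}]+\zeta W$ depends on at most $s$ variables, so lemma 7 gives

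$$\hat g\big(\Lambda(v)+\zeta\Lambda(1)W\big)\le R^3(\Delta_y+\zeta\Gamma_y).$$

Using Eq. 2, Eq. 10, and lemma 5 once more,

$$\begin{aligned}u\cdot\Lambda(p)&=u\cdot\big(\Lambda(v)+\zeta\Lambda(1)W\big)-\zeta\Lambda(1)\,u\cdot W+u\cdot\Lambda(p-v)\\&\le R^3(\Delta_y+3\zeta\Gamma_y).\end{aligned}\tag{12}$$

*Step 4: Averaging.* Substitute Eqs. 11 and 12 into Eq. 9, and average over the samples, $\xi$, and $y$. By Eq. 8 and the identity $\mathbb E_\xi\lambda_y\sigma_y=\mathbb E_xh_y$,

$$\mathbb E_y\tilde{\mathbb E}_yh_y\ge-\eta\,(R+R^3+9R^4K)\,\mathbb E_y\mathbb E_xh_y-O(RN\kappa).$$

The coefficient is at most $n^{-0.06}\,\mathrm{polylog}\,n\le n^{-1/20}$. □

*Proof of theorem 1.* Suppose that every $y$ has a dual value $L_y<\mathrm{LP}_k(\theta)-\epsilon$. Then $0\le L_y-\theta_y\le1$, and

$$\mathbb E_y\tilde{\mathbb E}_y(L_y-\theta_y)<-\epsilon.\tag{13}$$

Apply lemma 4 with $\epsilon/2$. For a large enough constant $C$, both $|\mathcal Q|$ and $N^2$ are at most $n^{k/12}$. Write

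$$h_{0,y}+\tfrac\epsilon2\,\mathbb Eh_{0,y}=\sum_{q\in\mathcal Q}c_{q,y}\,q.$$

The left side is at most $2$, so $0\le c_{q,y}\le2$ and $\sum_qc_{q,y}\mathbb Eq\le2$.

Apply lemma 11 to each $q$ with $\mu=\max(\mathbb Eq,\tau)$. Except with probability $\kappa$ over $y$, we have $\tilde{\mathbb E}_yq^\flat\ge0$ and hence $\tilde{\mathbb E}_yq\ge-R\eta(\mathbb Eq+\tau)$. In all cases $\tilde{\mathbb E}_yq\ge-R$. Therefore

$$\mathbb E_y\tilde{\mathbb E}_yh_{0,y}\ge-\tfrac\epsilon2-2R\eta-2R|\mathcal Q|(\tau+\kappa)=-\tfrac\epsilon2-o(1).$$

The means of the submodular slacks sum to at most $1$. By lemma 12, their total contribution is at least $-n^{-1/20}-O(RN^2\kappa)=-o(1)$. All these errors tend to zero uniformly in $m$, $k$, and $\mathcal D$. For large $n$, this contradicts Eq. 13. □

### 9.4 Proof of the Spin Glass Bound

Expectations in this section are over independent uniform $x$ and $A$. A *product* is a function $q(x)q'(A)$ with $q,q'\ge0$. We first show that a product correlates weakly with the energy. Fawzi (2021) uses hypercontractivity in a related way against polyhedral approximations of the semidefinite cone.

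For fixed $c_1$ and $c_2$, every product bounded by $N^{c_1}$ satisfies

$$|\mathbb E[qq'\theta_A]|\le O(\log^{3/2}N)\,\mathbb E[qq']+N^{-c_2}.\tag{14}$$

To see this, write a nonzero product as $B\tilde q\tilde q'$, where $B\le N^{c_1}$ and $\tilde q,\tilde q'$ take values in $[0,1]$. Let $\mu=\mathbb E[\tilde q\tilde q']$. By Cauchy–Schwarz and Eq. 5 with $j=2$ and $j=1$,

$$|\mathbb E[\tilde q\tilde q'\theta_A]|=\Big|\sum_{i<j}\mathbb E[\tilde qx_ix_j]\,\mathbb E[\tilde q'A_{ij}]\Big|\le8\mu\log^{3/2}(3/\mu).$$

This proves Eq. 14 if $\mu\ge N^{-c_1-c_2-2}$. Otherwise, the left side of Eq. 14 is at most $n^2B\mu\le N^{-c_2}$.

*Proof of theorem 3.* Fix $0<b\le\binom n2$, and let $\mathcal A=\{A:\mathcal D(\theta_A)<b\}$. For $A\in\mathcal A$, choose a dual solution of value less than $b$. For other $A$, set all slacks to zero. This gives at most $N$ polyhedral and submodular slacks $h(x,A)$, each bounded by $n^2$. Since $\mathbb E_x\theta_A=0$ and $\mathbb E_x\theta_A^2=\binom n2$,

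$$\sum_h\mathbb Eh\le b\Pr[\mathcal A],\qquad\sum_h\mathbb E[h\theta_A]=-\binom n2\Pr[\mathcal A].\tag{15}$$

We claim that each $h$ is within $N^{-6}$, pointwise, of a signed sum of $N^{O(1)}$ products. Each product is bounded by $N^{O(1)}$, and their means sum to $O(\log^3N)(\mathbb Eh+N^{-6})$.

For the polyhedral slack, write $h_0=(h_0+\mathbb E_xh_0)-\mathbb E_xh_0$ and use lemma 4 with $\epsilon=1$.

Both kinds of submodular slack can be written as

$$h=\lambda(t')\,\mathbb E_\omega\big[(\psi-w(t'))(S(t,\omega))\big],$$

where $\lambda(t')(\psi-w(t'))(T)\le N^4$ for every possible value $T$ of $S$. For a supermodular factor, take $(t,t')=(x,A)$. For a matroid factor, take $(t,t')=(A,x)$ and $w(x)=1_{S_f(x)}$, and discard the sets that are tight for all $x$. Every remaining set has slack at least $1$ at some $x$, so $\lambda_S\le n^2$ and $\sum_S\lambda_S\le N^3$. Take $\lambda=N^3$, choose each set with probability $\lambda_S/N^3$, and choose $\emptyset$ otherwise.

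Smooth $S$ with $\tau=N^{-10}$. This replaces $h$ by a function $\tilde h$ within $N^{-6}$ of it. Let $w$ minimize $\mathbb E(\psi-w)(S)$ over the bases, and let $g=\psi-w$. For each $t'$, corollary 6 gives a flow $\phi_{t'}$ such that

$$\tilde h=\lambda(t')\,\mathbb E_\omega g(S)-\sum_{\rho(a,b)>0}\lambda(t')\phi_{t'}(a,b)\Big(\Pr_\omega[a\in S,b\notin S]-\Pr_\omega[b\in S,a\notin S]\Big).$$

This is a signed sum of products whose means sum to at most $(1+6K)\mathbb E\tilde h$. Each coefficient $\lambda(t')\phi_{t'}(a,b)$ is at most $6KN^4/\tau^2$. Since $\tilde h\le N^4$, the first product is bounded by $N^{O(1)}$ too. This proves the claim.

By Eq. 14, each slack satisfies $|\mathbb E[h\theta_A]|\le C'\log^{9/2}N\cdot\mathbb Eh+O(N^{-4})$, for an absolute constant $C'\ge1$. Substituting into Eq. 15,

$$\binom n2\Pr[\mathcal A]\le C'\,b\log^{9/2}N\cdot\Pr[\mathcal A]+O(N^{-3}).$$

Taking $b=\binom n2/(2C'\log^{9/2}N)$ gives $\Pr[\mathcal A]\le1/N$. □

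### 9.5 Proofs of the Tightness Results

*Proof of theorem 8.* There is a fixed list of $O(N^2)$ events in $x$ such that the set where any slack is positive is a union of listed events:

- For variables and LP factors, list the supports of the generators in section 3.1.
- For a matching, list the events that one given edge, or two given edges, are used. Indeed, $h_U>0$ exactly when two matching edges cross $\partial U$ (Yannakakis, 1991).
- For a matroid, list the events that exchanging a given $a\in S_f(x)$ for a given $b\notin S_f(x)$ yields a basis. A basis is suboptimal exactly when some such exchange improves it.
- For a supermodular factor, the maximizers are closed under union and intersection. Such a family is defined by conditions of the forms $a\in S$, $a\notin S$, and $a\in S\Rightarrow b\in S$. List the violations of all such conditions.

Identify $x$ with a set $X\subseteq[n]$. For nonempty $Y\subseteq[n]$, the pairwise model $-(|X\cap Y|-1)^2$ has MAP value $0$. At a tight dual solution, its slacks sum to $(|X\cap Y|-1)^2$. Pair each listed event with the sets $Y$ for which it lies in the support of this sum. The resulting rectangles cover all $3^n-2^n$ disjoint pairs with $Y\ne\emptyset$, and contain no pair with $|X\cap Y|=1$.

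A rectangle with the latter property contains at most $2^n$ disjoint pairs (Kaibel and Weltge, 2015). Hence $N^2=\Omega(1.5^n)$. □

*Proof of theorem 9.* Let $t=\lceil4/\epsilon\rceil$, and choose a prime $q\ge4tn/\epsilon$ with $q=O(n/\epsilon^2)$. Let $S(x)\subseteq\mathbb F_q^2$ be the graph of the polynomial with coefficient vector $x$. Each such set has $q$ points, and two of them share fewer than $n$.

Put $h=\mathrm{MAP}(\theta)+\epsilon-\theta$, which takes values in $[\epsilon,2]$. For a set $J$ of assignments and $T\subseteq\mathbb F_q^2$, define

$$\Psi(J,T)=\sum_{x\in J}(h(x)-2)+\frac2q\Big|T\cup\bigcup_{x\in J}S(x)\Big|,\qquad G(T)=\min\Big\{2,\ \min_{|J|\le t}\Psi(J,T)\Big\}.$$

The function $\Psi$ is jointly submodular and increasing in $T$. For $1\le|J|\le2t$, the bound on intersections gives

$$\Psi(J,T)\ge\sum_{x\in J}h(x)-(|J|-1)\tfrac\epsilon2\ge\max_{x\in J}h(x)+(|J|-1)\tfrac\epsilon2.\tag{16}$$

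Thus $G\ge0$, and $G(T)\le\Psi(J,T)$ whenever $|J|\le2t$.

We next check that $G$ is submodular on a pair $T,T'$. If either value is $2$, this follows from monotonicity and $G\le2$. Otherwise, take minimizers $J,J'$ and apply the submodularity of $\Psi$ to $(J,T)$ and $(J',T')$.

Finally, $G(S(x))=h(x)$. The choice $J=\{x\}$ attains this value, and by Eq. 16 no $J$ containing $x$ does better. Adding $x$ to any other $J$ cannot increase $\Psi(J,S(x))$, so Eq. 16 covers those as well.

The supermodular potential $\mathrm{MAP}(\theta)+\epsilon-G$ therefore represents $\theta$, and its maximum is at most $\mathrm{MAP}(\theta)+\epsilon$. □
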